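# Local Estimators of Multimodal Unnormalized Models Need Superpolynomially Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score matching, noise-contrastive estimation and their relatives fit an unnormalized density by evaluating it, or its derivatives, at the data and at randomly drawn points. Some of these methods are far less efficient than maximum likelihood on multimodal data, while others are asymptotically efficient in fixed dimension. We prove that no method of this kind comes within a polynomial factor of maximum likelihood in high dimensions. The estimator may use derivatives of every order, compare values across points, and draw further points adaptively from any density whose peak does not exceed that of a Gaussian with standard deviation $d^{-1/50}$. It still needs more than $\exp(d^{1/50})$ points to learn a one-parameter exponential family on $\mathbb R^d$ with two log-concave components, even when their condition numbers are arbitrarily close to one. Maximum likelihood learns the same family at a dimension-free rate. We obtain the same lower bound for estimating the normalizing constant of a single well-conditioned log-concave density from exact samples.

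## 1 Introduction

Many probabilistic models specify a density only up to its normalizing constant. Maximum likelihood requires this constant, and the usual way to approximate it is to run long Markov chains.

A large family of methods avoids such chains. *Score matching* (Hyvärinen, 2005) uses two derivatives of the log-density at each data point. It has been extended to higher derivatives (Lyu, 2009; Parry et al., 2012), to pairs of data points (Barp et al., 2019) and to noisy copies of the data (Vincent, 2011). *Noise-contrastive estimation* (NCE) evaluates the model at the data and at points drawn from a noise distribution (Gutmann and Hyvärinen, 2012). We call all such methods *local estimators*.

Their statistical cost has been studied one method at a time. Score matching is insensitive to the weights of separated components (Wenliang and Kanagawa, 2020), and its efficiency is governed by isoperimetry (Koehler et al., 2023). NCE with Gaussian noise can be exponentially inefficient in the dimension (Lee et al., 2023). On the other hand, suitable Stein estimating equations improve on score matching (Liu et al., 2019; Nagai and Yano, 2026), and comparing the model with a nonparametric density estimate gives asymptotic efficiency (Uehara et al., 2020).

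These results leave a basic question open: *does some local estimator match maximum likelihood on multimodal models, up to factors polynomial in the dimension?* The known argument against score matching does not answer it. That argument uses the fact that the weights hardly affect the derivatives of the log-density at the data. The weights do affect its *values*, which an estimator is free to compare.

We give a negative answer, already for two components that are almost perfectly conditioned. The proof constructs two random log-concave densities whose normalizing constants are far apart, but which no local estimator can distinguish. This also rules out estimating a marginal likelihood in polynomial time by post-processing posterior samples together with log-density values and derivatives.

The closest earlier work in technique is that of Eldan (2011), who showed that polynomially many uniform points do not determine the volume of a convex body. We follow his plan of matching the law of one observation and then showing that different observations are nearly independent. In our setting, however, each observation includes exact values and derivatives, and the density has no sharp boundary behind which mass can be hidden. The new ingredient is a superposition of random fields whose frequencies are chosen so that the information in the derivatives cancels to high order. We also use two standard tools: moment matching (Lepski et al., 1999; Cai and Low, 2011) and comparison with a planted model (Achlioptas and Coja-Oghlan, 2008).

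Section 2 gives the construction and its analysis. Sections 3 and 4 apply it to unnormalized models and to normalizing constants, and Section 5 concludes. The lemmas are proved in the appendices.

## 2 Indistinguishability from Local Derivatives

This section constructs the two random densities.

### 2.1 Problem Formulation

Let $\gamma$ and $\varphi$ be the standard normal densities on $\mathbb R^d$ and $\mathbb R$. Fix $\eta\in(0,1/2]$. Let $\mathcal F_\eta$ consist of all $f\in C^\infty(\mathbb R^d)$ that vanish for $|x|\ge2\sqrt d$ and satisfy $\|\nabla^2f\|\le\eta$ everywhere in operator norm. Put
$$
Z(f):=\int\gamma(x)e^{f(x)}\,dx,\qquad p_f:=\gamma e^f/Z(f).
$$
The Hessian of $-\log p_f$ has eigenvalues in $[1-\eta,1+\eta]$. Taylor expansion from the nearest point of the sphere $|x|=2\sqrt d$ gives
$$
|f|\le2\eta d,\qquad p_f\le(2\pi)^{-d/2}e^{2d}.\tag{1}
$$
We write $\partial^\infty f(x)$ for the list of all partial derivatives of $f$ at $x$, including $f(x)$.

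**Definition 1.** A *local estimator* with *budget* $n$ and *resolution* $s$ is a measurable procedure, equipped with an independent random seed, of the following form.

1. It receives i.i.d. data $x_1,\dots,x_n$ and the lists $\partial^\infty f(x_i)$.
2. For $i=n+1,\dots,2n$, it chooses a probability density $\nu_i\le(2\pi s^2)^{-d/2}$ as a function of the seed and of everything received so far. It receives a fresh draw $x_i\sim\nu_i$ and the list $\partial^\infty f(x_i)$.
3. It outputs a function of the *transcript*, which consists of the seed and everything received.

The bound in step 2 is the peak of $N(0,s^2I)$. Computation is unrestricted. Points may be ignored, so increasing $n$ or decreasing $s$ only enlarges the class. In this section the data are drawn from $p_f$.

Throughout, $C$ and $c$ are positive absolute constants, and $d$ is sufficiently large in terms of $\eta$. Terms written $o(1)$ tend to zero as $d\to\infty$, uniformly over estimators. TV is the total variation distance. We set
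$$
L:=d^{1/50},\qquad K:=\lceil10L\rceil,\qquad m:=Kd^{1/3},\qquad\Lambda:=K^6/d,
$$
and $n:=\lfloor e^L\rfloor$ unless stated otherwise.

### 2.2 Two Random Perturbations of the Gaussian Density

We first need a map that changes a normalizing constant while leaving the law of the observed value almost unchanged.

**Lemma 2.** *There is a smooth increasing bijection $\tau:\mathbb R\to\mathbb R$ with the following properties.*

*(i) $\tau(h)=h$ for $h\le m/4$, and for all $h$,*
$$
|\tau(h)-h|\le CK/m,\qquad|\tau'(h)-1|\le CK/m^2,\qquad|\tau''(h)|\le CK/m^3.
$$

*(ii) $z_1:=e^{-m^2/2}\int\varphi(h)e^{m\tau(h)}dh=e^K(1+o(1))$.*

*(iii) If $h$ has density proportional to $\varphi(h)e^{m\tau(h)}$, then the law of $\tau(h)$ is within $e^{-K^2}$ of $N(m,1)$ in TV.*

Appendix A contains the proof. For the identity map, the quantity in (ii) is one and the law in (iii) is exactly $N(m,1)$. Hence values hardly distinguish $\tau$ from the identity.

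To conceal the difference from derivatives as well, we use the frequencies
$$
\lambda_j^2:=\Lambda\sin^2\frac{\pi j}{2K}\quad(0\le j\le2K-1),\qquad\lambda_{2K}^2:=\Lambda,\qquad\lambda_{2K+1}^2:=2\Lambda.
$$
For $j\ge1$ we have $K^4/d\le\lambda_j^2\le2\Lambda$. Every polynomial $P$ of degree less than $K$ satisfies
$$
\sum_{\substack{0\le j\le 2K-1\\ j\text{ even}}}P(\lambda_j^2)=\sum_{\substack{0\le j\le 2K-1\\ j\text{ odd}}}P(\lambda_j^2).\tag{2}
$$
Indeed, $P(\Lambda\sin^2(\alpha/2))$ is a trigonometric polynomial in $\alpha$ of degree less than $K$, so it has the same average over any $K$ equally spaced angles.

Let $H_1,\dots,H_{2K+1}$ be independent, smooth, centered Gaussian fields on $\mathbb R^d$ with covariances $\exp(-\lambda_j^2|x-y|^2/2)$. Under hypothesis $b\in\{0,1\}$, call an index $j\in\{1,\dots,2K-1\}$ *bent* if $j\equiv b\pmod2$, and *straight* otherwise. Define
$$
F_b:=m\sum_{j\text{ bent}}\tau(H_j)+m\sum_{j\text{ straight}}H_j+Km\,(H_{2K}+H_{2K+1})-A,
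$$
where $A:=(2K-1)m^2/2+K^2m^2+(K-1)\log z_1$. Note that $0\le A\le CK^4d^{2/3}$. There are $K-1+b$ bent indices, so
$$
\mathbb E\,e^{F_b(x)}=z_b,\qquad\text{where } z_0:=1.
$$

The omission of $j=0$ is the point of the construction. By (2), the two hypotheses behave as though they differed only in a field of frequency zero. Such a field affects the normalizing constant but has no derivatives.

### 2.3 Theoretical Analysis

#### 2.3.1 Preliminaries

For a field $H_j$ and a point $x$, set
$$
h:=H_j(x),\qquad G:=\lambda_j^{-1}\nabla H_j(x),\qquad M:=\lambda_j^{-2}\nabla^2H_j(x)+hI.
$$
Differentiating the covariance shows that $h$, $G$ and $M$ are independent, with $h\sim N(0,1)$ and $G\sim N(0,I)$. The symmetric matrix $M$ has independent centered normal entries, of variance $2$ on the diagonal and $1$ above it.

Let $W(x)$ collect these coordinates for all the fields, each scaled to unit variance. It is a standard normal vector of dimension at most $d^3$. There are fixed maps $J_b$ and $\omega_b$ such that
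$$
(F_b,\nabla F_b,\nabla^2F_b)(x)=J_b(W(x)),\qquad e^{F_b(x)}/z_b=\omega_b(W(x)).
$$
The *$b$-tilted law* is the probability law with density $\omega_b$ with respect to the standard normal law. Its coordinates are independent, and only the coordinates $h$ change their distribution.

Let $\Pi_b$ be the law of $J_b(w)$ when $w$ is $b$-tilted. Let $\Pi_b^\circ$ be its law when $w$ is standard normal. These laws will describe what is seen at a data point and at an additional point, respectively.

#### 2.3.2 The Indistinguishability Theorem

The analysis rests on three lemmas. The first concerns a single point.

**Lemma 3.** *$\mathrm{TV}(\Pi_0,\Pi_1)\le n^{-2}$ and $\mathrm{TV}(\Pi_0^\circ,\Pi_1^\circ)\le n^{-2}$.*

The second says that distant points are nearly independent. Call points *separated* if their pairwise distances are at least $\sqrt d/K$.

**Lemma 4.** *Let $k\le2n$ and $\varepsilon:=e^{-K^2/4}$. For $w=(w_1,\dots,w_k)$, put $\mathcal E(w):=\exp\{\varepsilon(|w|^2+kd^3)\}$.*

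*(i) For separated points $y_1,\dots,y_k$, the density of $(W(y_1),\dots,W(y_k))$ is at most $\mathcal E$ times the standard normal density.*

*(ii) If the $w_i$ are independent and each is standard normal or $b$-tilted, then $\mathbb E\,\mathcal E(w)\le1+e^{-K^2/5}$.*

Separation is typical. A ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$. Therefore every density $\nu\le(L^2/2\pi)^{d/2}$ satisfies
$$
\nu\big(\text{any ball of radius }2\sqrt d/K\big)\le(e/25)^{d/2}\le e^{-d}.\tag{3}
$$

The third lemma turns $F_b$ into a member of $\mathcal F_\eta$ and makes derivatives of order three and higher uninformative. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. Let $\chi(x):=\chi_0(|x|^2/d)$ and $B:=\{|x|^2\le3d/2\}$.

**Lemma 5.** *There are a deterministic measurable map $x\mapsto\bar x$ with $|x-\bar x|\le1$, a deterministic set $\mathcal N$ of volume at most $n^{-2}(2\pi/L^2)^{d/2}$, and random functions $f_0,f_1$ determined by the fields, such that the following hold for $b=0,1$.*

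*(i) Near each $x\notin\mathcal N$, $f_b$ equals the second-order Taylor polynomial of $\chi F_b$ at $\bar x$.*

*(ii) On an event $\mathcal G_b$ of probability $1-o(1)$, we have $f_b\in\mathcal F_\eta$ and*
$$
|Z(f_b)/z_b-1|\le Cn^{-2},\qquad p_{f_b}(B^c)\le Cn^{-2},
$$
$$
p_{f_b}(x)\le(1+Cn^{-2})\,\gamma(x)\,\omega_b(W(\bar x))\quad\text{for all }x\in B.
$$

These lemmas are proved in Appendices B, C and D. Together they give the following theorem.

**Theorem 6.** *Let $\pi_b$ be the law of $f_b$ conditional on $\mathcal G_b$. For every local estimator with budget $n$ and resolution $1/L$, the laws of the transcript under $f\sim\pi_0$ and under $f\sim\pi_1$ are at TV distance $o(1)$.*

**Proof.** Fix the seed, and run the estimator on $f_b$ when $\mathcal G_b$ occurs. Let $\mathcal A$ be the set of sequences $x=(x_1,\dots,x_{2n})$ such that $x_1,\dots,x_n\in B$, no $x_i$ lies in $\mathcal N$, and the points $\bar x_i$ are separated.

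By (1) and Definition 1, each $x_i$ has conditional density at most $(L^2/2\pi)^{d/2}$ given the fields and the earlier points. Lemma 5 and (3) therefore show that, on $\mathcal G_b$, the conditional probability of $x\notin\mathcal A$ is at most $C/n+4n^2e^{-d}=o(1)$.

Put $w_i:=W(\bar x_i)$. By Lemma 5(i), for $x\in\mathcal A$ the answer $\partial^\infty f_b(x_i)$ is a function of $x_i$ and $J_b(w_i)$. This function does not depend on $b$.

Define a reference experiment $\mathbb Q_b$ in which all answers are computed by this function, and the pairs $(x_i,w_i)$ are generated as follows.

- For $i\le n$, draw $x_i\sim\gamma$ and an independent $b$-tilted $w_i$.
- For $i>n$, draw $x_i\sim\nu_i$ and an independent standard normal $w_i$.

Let $\Psi(x,w)$ be measurable with values in $[0,1]$. We apply Lemma 5(ii), drop the indicator of $\mathcal G_b$, and use Lemma 4(i) for each fixed $x\in\mathcal A$. This gives
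$$
\begin{aligned}
\mathbb E\big[1_{\mathcal G_b}1_{\mathcal A}\Psi\big]
&=\int_{\mathcal A}\mathbb E\Big[1_{\mathcal G_b}\prod_{i\le n}p_{f_b}(x_i)\prod_{i>n}\nu_i(x_i\mid x_{<i},w_{<i})\,\Psi(x,w)\Big]dx\\
&\le(1+Cn^{-2})^n\,\mathbb E_{\mathbb Q_b}[\mathcal E(w)\Psi]\;\le\;\mathbb E_{\mathbb Q_b}\Psi+o(1).
\end{aligned}
$$
The last step uses $\mathcal E\ge1$ and Lemma 4(ii). The excluded events have probability $o(1)$, so the transcript under $\pi_b$ is within $o(1)$ in TV of the transcript under $\mathbb Q_b$.

The latter is obtained from $n$ independent draws from $\Pi_b$ and $n$ independent draws from $\Pi_b^\circ$, by a randomized map that does not depend on $b$. By Lemma 3, the two reference transcripts are within $2/n$ in TV. ∎

## 3 Application to Multimodal Unnormalized Models

This section uses Theorem 6 to separate all local estimators from maximum likelihood.

### 3.1 Problem Formulation

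Let $a:=(12\sqrt d,0,\dots,0)$ and $\gamma_a(x):=\gamma(x-a)$. Fix a smooth statistic $T:\mathbb R^d\to[0,1]$ with $T=1$ when $x^{(1)}\le4\sqrt d$ and $T=0$ when $x^{(1)}\ge8\sqrt d$. Each $f\in\mathcal F_\eta$ specifies the one-parameter exponential family
$$
q_{f,\theta}(x)\;\propto\;e^{\theta T(x)}\big\{\gamma(x)e^{f(x)}+\gamma_a(x)\big\}.\tag{4}
$$
The parameter $\theta$ controls the relative weight of two well-separated log-concave components. The task is to estimate $\theta$ from i.i.d. data drawn from $q_{f,\theta}$.

The function $f$ is part of the model, and a local estimator accesses it as in Definition 1. Receiving $\partial^\infty f(x)$ is equivalent to receiving all derivatives at $x$ of the right-hand side of (4), for every $\theta$.

### 3.2 Brief Review of Existing Estimators

Definition 1 covers the following methods, with any data-dependent tuning.

- *Methods that evaluate the model only at the data.* These include score matching, local scoring rules of any order (Parry et al., 2012) and kernel Stein discrepancy estimators (Barp et al., 2019). They also include any comparison, at the data, of the unnormalized density with a density estimate.
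- *Methods that use a noise or proposal density.* These include NCE and importance-sampled likelihood. The density may be learned and updated repeatedly, provided that its peak is at most $(L^2/2\pi)^{d/2}$. By (1), both components of the model lie far below this bound.
- *Methods that use Gaussian perturbations.* These include denoising score matching (Vincent, 2011) and contrastive divergence (Hinton, 2002) with Langevin or random-walk proposals, whenever the noise has standard deviation at least $d^{-1/50}$.

### 3.3 Separation from Maximum Likelihood

**Theorem 7.** *Fix $\eta\in(0,1/2]$ and let $d$ be sufficiently large.*

*(i) Suppose that the Fisher information $\mathrm{Var}_{q_{f,\theta}}(T)$ is at least $1/5$. For every sample size $n$ and every $u\in(0,1]$, the maximum likelihood estimator exists and lies within $u$ of $\theta$ with probability at least $1-2e^{-nu^2/100}$.*

*(ii) Let $\widehat\theta$ be a local estimator with budget at most $\exp(d^{1/50})$ and resolution at least $d^{-1/50}$. There are $f\in\mathcal F_\eta$ and $\theta$, with Fisher information at least $1/5$, such that with probability at least $0.49$,*
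$$
|\widehat\theta-\theta|\ge d^{1/50}\qquad\text{and}\qquad\mathrm{TV}(q_{f,\widehat\theta},q_{f,\theta})\ge0.49.
$$

**Proof.** (i) Since $0\le T\le1$, we have $q_{f,\theta'}\ge e^{-1}q_{f,\theta}$ for $|\theta'-\theta|\le1$. On this interval, the derivative of $\theta'\mapsto\mathbb E_{\theta'}T$ is therefore $\mathrm{Var}_{\theta'}(T)\ge1/(5e)$. The likelihood equation has a solution within $u$ of $\theta$ whenever the sample mean of $T$ is within $u/(5e)$ of $\mathbb E_\theta T$. Hoeffding's inequality gives the claim.

(ii) We may take the budget to be $n=\lfloor e^L\rfloor$ and the resolution to be $1/L$. Under hypothesis $b$, let $f\sim\pi_b$ and $\theta=\theta_b:=-\log z_b\le0$.

By the Gaussian tail bound, the right-hand side of (4) is within $2e^{-8d}$ of $e^\theta\gamma e^f+\gamma_a$ in $L^1$. Moreover, $e^\theta Z(f)=1+O(n^{-2})$ by Lemma 5. Hence
$$
\mathrm{TV}\big(q_{f,\theta},\ \tfrac12p_f+\tfrac12\gamma_a\big)\le Cn^{-2}.\tag{5}
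$$
In particular, the events $\{T=1\}$ and $\{T=0\}$ each have probability $1/2+o(1)$, and the Fisher information is $1/4+o(1)$.

Given $n$ data points from $p_f$, replace each of them, independently with probability $1/2$, by a draw from $\gamma_a$. Report $\partial^\infty f=0$ at the new points. This report is correct except with probability $ne^{-8d}$. Running $\widehat\theta$ on the result is a local estimator in the setting of Section 2, and by (5) it reproduces the law of $\widehat\theta$ up to $o(1)$ in TV. Theorem 6 now shows that the laws of $\widehat\theta$ under the two hypotheses are at TV distance $o(1)$.

Since $\theta_0-\theta_1=K+o(1)>2L$, the event $|\widehat\theta-\theta_b|\ge L$ has probability at least $1/2-o(1)$ under one hypothesis. The same then holds for some fixed $f$.

Finally, changing $\theta$ to $\widehat\theta$ multiplies the ratio of the probabilities of $\{T=1\}$ and $\{T=0\}$ by $e^{\widehat\theta-\theta}$. When $|\widehat\theta-\theta|\ge L$, one of these events has probability $o(1)$ under $q_{f,\widehat\theta}$. This proves the TV bound. ∎

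**Remark 8.** Koehler et al. (2023) and Lee et al. (2023) prove lower bounds for particular losses. Theorem 7 holds for the whole class in Definition 1, including its asymptotically efficient members. On the hard instances, the fitted model essentially loses one of two equally weighted components.

**Remark 9.** Annealed and diffusion-based score matching have positive guarantees for Gaussian mixtures (Qin and Risteski, 2024; Lütke Schwienhorst et al., 2026). These use the score of the model *after convolution with noise*, which has a closed form for such mixtures. Theorem 7 shows that comparable guarantees for general log-concave components require more access to the model than Definition 1 provides.

## 4 Application to Normalizing Constants

This section returns to a single log-concave density. The data are drawn from $p_f$, and the task is to estimate $\log Z(f)$.

### 4.1 Brief Review of Sample-Based Estimators

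In Bayesian computation, $Z(f)$ is a marginal likelihood and the data are posterior samples. The harmonic mean estimator and its generalizations use the unnormalized density at these samples (Newton and Raftery, 1994; Gelfand and Dey, 1994). Bridge sampling adds draws from a proposal (Meng and Wong, 1996). Sharp results are available for specific procedures, such as importance sampling with a given proposal (Chatterjee and Diaconis, 2018). They do not exclude better estimators that learn the proposal or exploit derivatives.

### 4.2 The Lower Bound

**Theorem 10.** *Fix $\eta\in(0,1/2]$ and let $d$ be sufficiently large. For every local estimator $\widehat\ell$ with budget at most $\exp(d^{1/50})$ and resolution at least $d^{-1/50}$, there is $f\in\mathcal F_\eta$ such that*
$$
\mathbb P\big(|\widehat\ell-\log Z(f)|\ge d^{1/50}\big)\ge0.49.
$$

**Proof.** Under $\pi_b$ we have $\log Z(f)=bK+o(1)$, and $K\ge10L$. An error smaller than $L$ therefore identifies $b$. By Theorem 6, the two error probabilities sum to at least $1-o(1)$. ∎

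**Remark 11.** The average of $e^{-f(x_i)}$ over the data is unbiased for $1/Z(f)$. By (1), its relative variance is at most $e^{4\eta d}/n$. Thus the optimal budget for a constant-factor approximation at resolution $d^{-1/50}$ is $\exp(d^{\Theta(1)})$.

**Remark 12.** A restriction on the resolution is necessary. With unrestricted queries, Ge et al. (2020) approximate the normalizing constant of a strongly log-concave density of bounded condition number within a factor $1\pm u$, with constant success probability, using $\widetilde O(d^{4/3}/u^2)$ queries. Their method runs Langevin chains with small steps. Theorem 10 shows that exact samples and exact derivatives of all orders cannot substitute for such finely spaced evaluations.

## 5 Conclusion

We showed that no local estimator is within a polynomial factor of maximum likelihood on multimodal unnormalized models. Two nearly perfectly conditioned components and one unknown parameter suffice. The obstruction is that local observations do not reveal the normalizing constant of either a component or a stand-alone log-concave density.

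The result is asymptotic in $d$, and we have not optimized the exponent $1/50$. The optimal exponent, and the resolution at which a polynomial budget becomes sufficient, remain undetermined. Our hard instances have large third derivatives on a set of very small volume, so the theorems do not cover classes that also bound derivatives of order three or higher.

## Appendix A: Proof of Lemma 2

For $t>0$, let $R(t):=\int_0^\infty e^{-ty-y^2/2}dy$ be the Mills ratio. Then $|R^{(k)}(t)|\le k!/t^{k+1}$, and integration by parts gives $tR-R'=1$.

Fix a smooth $\beta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Put $v(t):=\beta(t/m)R(t)$, extended by zero to $t\le0$. Then $v\ge0$ and
$$
|v^{(k)}|\le Cm^{-k-1}\ \ (k=0,1,2),\qquad tv-v'\le2,\qquad tv-v'=1\ \text{ on }[m/2,\infty).
$$

Let $\tau_u$ be the flow of $v$ at time $u$, and set $\tau:=\tau_K$. Part (i) follows from the bounds on $v$ and the identities
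$$
\tau_u'(h)=\exp\int_0^uv'(\tau_y(h))\,dy,\qquad\tau''(h)=\tau'(h)\int_0^Kv''(\tau_u(h))\,\tau_u'(h)\,du.
$$

Let $r\varphi$ be the density of the image of $N(0,1)$ under $\tau$. Differentiating $\log\{\varphi(\tau_u(h))\tau_u'(h)\}$ in $u$ gives
$$
r(\tau(h))=\frac{\varphi(h)}{\varphi(\tau(h))\,\tau'(h)}=\exp\int_0^K(tv-v')\big|_{t=\tau_u(h)}\,du.
$$
Hence $r\le e^{2K}$ everywhere. If $t\ge3m/4$, then $\tau^{-1}(t)\ge m/2$ by (i), so $r(t)=e^K$. Therefore
$$
\int|r(t)-e^K|\,\varphi(t-m)\,dt\le e^{2K-m^2/32}\le e^{-2K^2}.
$$
Now $z_1=\int r(t)\varphi(t-m)dt$, and the law in (iii) has density $r(t)\varphi(t-m)/z_1$. This proves (ii) and (iii). ∎

## Appendix B: Proof of Lemma 3

We first prove a dimension-free form of the moment-matching bound.

**Lemma 13.** *For $b=0,1$, let $S_b=U_b+\Delta_b$ be random vectors with $U_b\sim N(\mu,\Sigma)$ and $|\Delta_b|\le r$, where $r>0$. The two summands may be dependent. Suppose that $S_0$ and $S_1$ have the same moments of all orders less than $K$. If $N$ is an independent Gaussian vector with covariance at least $\Sigma+2r^2I$, then*
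$$
\mathrm{TV}(S_0+N,\,S_1+N)\le\sqrt e\,2^{-K/2}.
$$

**Proof.** Translating and adding independent noise do not increase TV. We may thus assume that $\mu=0$ and $N=N_1+N_2$, with independent $N_1\sim N(0,r^2I)$ and $N_2\sim N(0,\Sigma_*)$, where $\Sigma_*:=\Sigma+r^2I$.

Given $(U_b,\Delta_b)$, the likelihood ratio of $\Delta_b+N_1$ with respect to $N_1$ has second moment $e^{|\Delta_b|^2/r^2}\le e$. Also $U_b+N_1\sim N(0,\Sigma_*)$. By the data processing inequality for $\chi^2$, the vector $S_b+N_1$ has a density $\ell_b$ with respect to $N(0,\Sigma_*)$, and $\|\ell_b\|_2^2\le e$.

The moment assumption makes $\ell_0-\ell_1$ orthogonal to all polynomials of degree less than $K$. The density of $(S_b+N_1+N_2)/\sqrt2$ is obtained from $\ell_b$ by the Ornstein–Uhlenbeck operator, which multiplies the Hermite component of degree $k$ by $2^{-k/2}$. The two resulting densities are therefore within $2\sqrt e\,2^{-K/2}$ in $L^2$, and hence in $L^1$. ∎

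We now prove Lemma 3. If the coordinate $h$ of each field $j\le2K-1$ is less than $m/4$, then $J_0(w)=J_1(w)$. Thus $\mathrm{TV}(\Pi_0^\circ,\Pi_1^\circ)\le2Ke^{-m^2/32}\le n^{-2}$. It remains to compare $\Pi_0$ and $\Pi_1$.

**Step 1: Decomposition.** Consider triples consisting of a scalar, a vector and a symmetric matrix. We use the Euclidean norm, with the Frobenius norm on the matrix. Put $D_\lambda(y_0,y_1,y_2):=(y_0,\lambda y_1,\lambda^2y_2)$ and $\mu_j:=\lambda_j/\sqrt\Lambda$.

Add $A$ to the first entry of $J_b(w)$ and apply $m^{-1}D_{1/\sqrt\Lambda}$. This transformation is invertible and does not depend on $b$. Under the tilted law, the result is a sum of independent terms
$$
\sum_{j=1}^{2K-1}D_{\mu_j}Y_j+N,
$$
where $\mu_j\le1$ in the sum. The terms are as follows.

- For a straight index, $Y_j$ is distributed as $Y:=(t,\,G,\,M-tI)$ with $t\sim N(m,1)$.
- For a bent index, $Y_j$ is distributed as
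$$
Y^{\rm bent}:=\big(t,\ \tau'(h)G,\ \tau'(h)M-h\tau'(h)I+\tau''(h)GG^\top\big),\qquad h=\tau^{-1}(t),
$$
where $t$ has the law in Lemma 2(iii).
- The last two fields contribute $N$, whose law does not depend on $b$. Up to a constant shift, it is distributed as
$$
K\big(\xi_1+\xi_2,\ \sqrt3\,G,\ \sqrt5\,M-(\xi_1+2\xi_2)I\big),
$$
where $\xi_1,\xi_2$ are independent standard normal variables.

**Step 2: Bent terms are nearly Gaussian.** In $Y^{\rm bent}$, replace the law of $t$ by $N(m,1)$. This costs at most $e^{-K^2}$ in TV. Put $h_*:=\tau^{-1}(m)$ and $\kappa:=\tau'(h_*)$, and define the Gaussian triple
$$
Y^{\rm lin}:=\big(t,\ \kappa G,\ \kappa M-(\kappa h_*+t-m)I\big).
$$
The event $E:=\{|t-m|\le K,\ |G|^2\le2d,\ \|M\|_F\le2d\}$ fails with probability at most $3e^{-K^2/2}$.

For $|t-m|\le K$, Lemma 2(i) gives
$$
|\tau'(h)-\kappa|\le CK^2/m^3,\qquad\frac{d}{dt}\{h\tau'(h)\}=1+\frac{h\tau''(h)}{\tau'(h)}=1+O(K/m^2).
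$$
Since $m^3=K^3d$, it follows that on $E$,
$$
|Y^{\rm bent}-Y^{\rm lin}|\le C\Big(\frac{K^2d}{m^3}+\frac{K^2\sqrt d}{m^2}\Big)\le\frac CK.
$$

Replace each bent $Y_j$ by an independent copy of $Y^\sharp:=Y^{\rm lin}+(Y^{\rm bent}-Y^{\rm lin})1_E$, and let $S_b$ be the resulting sum $\sum_jD_{\mu_j}Y_j$. All these replacements cost at most $4Ke^{-K^2/2}$ in TV for each $b$. We have $S_b=U_b+\Delta_b$, where $U_b$ is the Gaussian sum formed with $Y^{\rm lin}$ in place of $Y^\sharp$. There are at most $K$ bent terms, so $|\Delta_b|\le r$ for an absolute constant $r$.

**Step 3: The moments agree.** Fix a joint cumulant of order $k<K$ of the coordinates of a triple. Its values at $D_\mu Y^\sharp$ and at $D_\mu Y$ are polynomials in $\mu$ of degree at most $2k$. They are even, because the symmetry $G\mapsto-G$ changes only the sign of the middle entry. Their difference is thus $P(\mu^2)$ for a polynomial $P$ of degree less than $K$.

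The first entries of $Y^\sharp$ and $Y$ have the same law, so $P(0)=0$. Cumulants add over independent terms. The cumulants of $S_1$ and $S_0$ therefore differ by
$$
\sum_{j\text{ odd}}P(\mu_j^2)-\sum_{j\text{ even},\ j\ne0}P(\mu_j^2)=P(0)=0,
$$
where the sums run over $j\le2K-1$ and we used (2). Hence $S_0$ and $S_1$ have the same moments of all orders less than $K$. The same argument with $Y^{\rm lin}$ shows that $U_0$ and $U_1$ have the same mean and the same covariance $\Sigma$.

**Step 4: The noise dominates.** Let $\Gamma$ be the covariance of $(\xi_1,G,M+\xi_2I)$, so that $\Gamma\succeq I$. For $\mu\le1$, the pair $(t,-\mu^2t)$ has covariance at most $2I$, and $\kappa^2\le2$. Thus each term of $U_b$ has covariance at most $2\Gamma$, and $\Sigma\preceq4K\Gamma$.

The covariance of $(\xi_1+\xi_2,-\xi_1-2\xi_2)$ has determinant $1$ and trace $7$, so it is at least $I/7$. Consequently,
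$$
\mathrm{Cov}(N)\succeq K^2\Gamma/7\succeq\Sigma+2r^2I.
$$
Lemma 13 now gives
$$
\mathrm{TV}(\Pi_0,\Pi_1)\le\sqrt e\,2^{-K/2}+8Ke^{-K^2/2}\le n^{-2},
$$
because $K\ge10L$. ∎

## Appendix C: Proof of Lemma 4

(i) For two separated points $x,y$, the vector $u:=\lambda_j(x-y)$ satisfies $|u|\ge K$. The covariance between a coordinate of $W(x)$ and a coordinate of $W(y)$ is zero if they belong to different fields. Otherwise it is a combination of at most four partial derivatives of $e^{-|u|^2/2}$, each of order at most four. It is therefore bounded by $C(1+|u|)^4e^{-|u|^2/2}\le e^{-K^2/3}$.

The joint covariance is thus $I+\Xi$ with $\|\Xi\|\le kd^3e^{-K^2/3}\le\varepsilon$, since $kd^3\le e^K$. The logarithm of the density ratio is
$$
\tfrac12w^\top\{I-(I+\Xi)^{-1}\}w-\tfrac12\log\det(I+\Xi)\le\varepsilon|w|^2+\varepsilon kd^3.
$$

(ii) The scalar coordinates of $w$ are independent. Each is either normal with unit variance and mean in $[0,Km]$, or has density at most $e^{CK}\varphi(\cdot-m)$, by Lemma 2(i). Since $K^2m^2=o(d)$, each coordinate $y$ satisfies $\mathbb Ee^{y^2/8}\le e^d$. Jensen's inequality gives $\mathbb Ee^{\varepsilon y^2}\le e^{8\varepsilon d}$. Hence
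$$
\mathbb E\,\mathcal E(w)\le\exp\{\varepsilon kd^3(8d+1)\}\le1+e^{-K^2/5}.\qquad∎
$$

## Appendix D: Proof of Lemma 5

**Step 1: The Hessian.** Let $H$ have covariance $e^{-|x-y|^2/2}$. For $k=0,1,2$, consider the process $\partial_u^kH(x)$, indexed by $|x|\le d$ and unit vectors $u$. Its variance is at most $3$. The spectral measure of $H$ is $N(0,I)$, so the squared canonical distance is
$$
\mathbb E_{\xi\sim N(0,I)}\big|(\xi\cdot u)^ke^{i\xi\cdot x}-(\xi\cdot u')^ke^{i\xi\cdot x'}\big|^2\le C\big(|x-x'|^2+|u-u'|^2\big).
$$
For $\delta\le4$, the index set can thus be covered by $(Cd/\delta)^{2d}$ balls of canonical radius $\delta$. Dudley's entropy bound shows that the expected supremum is at most $C\sqrt{d\log d}$. By the Borell–TIS inequality, the supremum exceeds its mean by $\sqrt d$ with probability at most $e^{-d/6}$ (Adler and Taylor, 2007, Theorems 1.3.3 and 2.1.1). The same bounds hold for the negative of the process.

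Each $H_j$ is distributed as $H(\lambda_j\,\cdot)$, and $2\lambda_j\sqrt d\le d$. Put $\Theta:=C\sqrt{d\log d}$. With probability $1-o(1)$, for all $j$ and all $|x|\le2\sqrt d$,
$$
|H_j|\le\Theta,\qquad|\nabla H_j|\le\lambda_j\Theta,\qquad\|\nabla^2H_j\|\le\lambda_j^2\Theta.
$$
Lemma 2(i) then gives
$$
|F_b|\le CKm\Theta+A,\qquad|\nabla F_b|\le CKm\sqrt\Lambda\,\Theta,\qquad\|\nabla^2F_b\|\le CKm\Lambda\Theta+CK^2m^{-2}\Lambda\Theta^2.
$$
Since $|\nabla\chi|\le C/\sqrt d$ and $\|\nabla^2\chi\|\le C/d$, we obtain
$$
\sup_x\|\nabla^2(\chi F_b)\|\le CK^8d^{-1/6}\sqrt{\log d}=o(1),\tag{6}
$$
because $8/50<1/6$.

**Step 2: The normalizing constant.** Let $Z^*:=\int\gamma e^{F_b}$. Then $\mathbb EZ^*=z_b$, and
$$
\mathbb E(Z^*/z_b)^2=\iint\gamma(x)\gamma(y)\,\mathbb E\big[\omega_b(W(x))\,\omega_b(W(y))\big]\,dx\,dy.
$$
For separated pairs, the inner expectation is at most $1+e^{-K^2/5}$ by Lemma 4. The remaining pairs have $\gamma\otimes\gamma$-measure at most $e^{-d}$ by (3). For them, the Cauchy–Schwarz inequality and $|m\tau(h)-mh|\le CK$ bound the inner expectation by
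$$
\mathbb E\,\omega_b^2\le\exp(CK^2m^2)=e^{o(d)}.
$$
Thus $\mathrm{Var}(Z^*/z_b)\le2e^{-K^2/5}$. In addition, $\mathbb E\int_{B^c}\gamma(1+e^{F_b})\le2z_be^{-cd}$. By the inequalities of Chebyshev and Markov, with probability $1-o(1)$,
$$
|Z^*/z_b-1|\le n^{-2},\qquad\int_{B^c}\gamma\,(1+e^{F_b})\le z_bn^{-2}.
$$
We have $\chi=1$ on $B$ and $e^{\chi F_b}\le1+e^{F_b}$ everywhere. Therefore
$$
|Z(\chi F_b)/z_b-1|\le2n^{-2},\qquad\int_{B^c}\gamma e^{\chi F_b}\le z_bn^{-2}.\tag{7}
$$

**Step 3: Removing the higher derivatives.** Partition $\mathbb R^d$ into cubes $Q$ of side $\delta\le d^{-1/2}$ with centers $c_Q$. Let $\bar x$ be the center of the cube containing $x$.

Choose a smooth $\vartheta:\mathbb R^d\to[0,1]$ that is supported inside $(-1/2,1/2)^d$ and equals $1$ on a concentric open cube of volume $1-\alpha$. Call the corresponding part of each $Q$ its *core*. Let $\mathcal N$ be the union of $Q\setminus\mathrm{core}(Q)$ over the cubes that meet $\{|x|\le2\sqrt d\}$. Its volume is at most $\alpha$ times that of the ball of radius $3\sqrt d$. We can therefore fix $\alpha>0$ and $\vartheta$, independently of $\delta$, so that $\mathcal N$ satisfies the required volume bound.

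Write $g:=\chi F_b$, and let $P_Q$ be the second-order Taylor polynomial of $g$ at $c_Q$. Define
$$
f_b(x):=g(x)+\sum_Q\vartheta\Big(\frac{x-c_Q}{\delta}\Big)\{P_Q(x)-g(x)\}.
$$
This function is smooth, vanishes for $|x|\ge\sqrt{3d}+1$, and satisfies (i).

Fix $d$ and a realization of the fields. On $Q$, the derivatives of $P_Q-g$ of order $k\le2$ are $O(\delta^{3-k})$, uniformly in $Q$. Those of the cutoff are $O(\delta^{-k})$. Hence, as $\delta\to0$,
$$
\sup_x\big\{|f_b(x)-g(x)|+|f_b(x)-g(\bar x)|+\|\nabla^2(f_b-g)(x)\|\big\}\to0.
$$
Almost sure convergence implies convergence in probability. We can thus choose a deterministic $\delta$ for which this supremum is at most $n^{-2}$, for both values of $b$, with probability at least $1-1/d$.

Let $\mathcal G_b$ be the intersection of this event with (6) and (7). On $\mathcal G_b$ we have $f_b\in\mathcal F_\eta$, and (7) gives the bounds on $Z(f_b)$ and $p_{f_b}(B^c)$. For $x\in B$ we have $\chi(\bar x)=1$, so $f_b(x)\le F_b(\bar x)+n^{-2}$. This gives the last bound in (ii). ∎
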